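# A Short Proof That Local Receptive Field Networks Have Superlinear VC Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schmitt (2002) gave the lower bound $\Omega(W\log k)$, with explicit constants, for the Vapnik-Chervonenkis (VC) dimension of radial basis function (RBF) networks with $W$ parameters and $k$ hidden nodes. We prove this theorem from first principles in about a page, with the same constants and the same range of network sizes. The shattered set is a product of integer points on the moment curve with the vertices of a simplex. Each hidden node is read off from the square of a polynomial, and all nodes have the same width. The same set yields the bounds for discrete center-surround and binary RBF neurons. The better constant for difference-of-Gaussians neurons is recovered by a separate argument in an appendix. Our proofs also avoid a step of the original derivation that fails as printed.

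# 1 Introduction

A neuron with a local receptive field responds mainly to inputs near a point called its center. The standard example is the Gaussian radial basis function (RBF) neuron. Others are the center-surround receptive field (CSRF) neurons and the difference-of-Gaussians (DOG) neuron, which originate in models of vision. A basic question about networks of such units is whether their VC dimension can grow faster than their number of parameters.

For threshold networks, Sakurai (1993) and Maass (1994) showed that it can. Anthony and Holden (1994) raised the question for RBF networks, and Schmitt (2001, 2002) gave an affirmative answer. His main theorem (Schmitt, 2002, Theorem 13) concerns networks with $n\ge2$ inputs, $W$ parameters, and one hidden layer of $k\le 2^{n+1}$ Gaussian neurons. It states that the VC dimension is at least

$$\left\lfloor \frac k4\right\rfloor\cdot\left\lfloor\log\frac k4\right\rfloor\cdot\left(n-\left\lfloor\log\frac k4\right\rfloor+1\right), \tag{1}$$

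that it is at least $(W/12)\log(k/8)$ if $k\le2^{(n+2)/2}$, and that it is $\Omega(W)$ for fixed $n$. He gives the same bounds for binary RBF and ternary CSRF neurons. For binary CSRF and DOG neurons his bounds are

$$\left\lfloor \frac k2\right\rfloor\cdot\left\lfloor\log\frac k2\right\rfloor\cdot\left(n-\left\lfloor\log\frac k2\right\rfloor+1\right) \tag{2}$$

if $k\le2^n$, and $(W/5)\log(k/4)$ if $k\le2^{n/2}$.

The original proof constructs points in spherically general position, passes spheres through groups of them, and thickens the spheres to shells. A case analysis shows that the shells can be displaced without capturing further points. The shells are then simulated by DOG neurons, and these by pairs of Gaussians. The first simulation overlooks the points enclosed by a shell, as we explain in Section 3.3.

Later work in geometry offers a second route. Csikós et al. (2019) show that unions of $k$ halfspaces in dimension $n\ge4$ have VC dimension $\Omega(nk\log k)$, and on a finite set a Gaussian network can imitate such a union. Their proof takes a family of dyadic boxes (Pach and Tardos, 2013; Kupavskii et al., 2016), lifts it to twice the dimension, and stretches the coordinates. The shortest self-contained version we know is that of Kalmanovich and Kontorovich (2026, Lemmas 3.1–3.3). For $k$ a power of two it shatters $\lfloor n/4\rfloor(k/2)\log k$ points, about half of (1) when $1\ll\log k\ll n$.

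Our proof of the main theorem needs no general position argument, intermediate neuron model, or recursive construction. From Schmitt we keep the idea of arranging the points in a table and grouping the rows that carry the same labels, which goes back to Sakurai (1993) (see also Anthony and Bartlett, 1999, Section 6.3). We place the rows on the moment curve, so that each group is the zero set of an affine function that is *nonnegative on the whole table*. A single Gaussian then selects the group, and nothing has to be cancelled. Nonnegativity comes from the squared polynomial used to show that cyclic polytopes are neighborly (Gale, 1963). The moment curve alone gives linear bounds for intersections of halfspaces (see, e.g., Blais et al., 2020), and replacing a halfspace by a large ball is folklore. Our contribution is the combination of these devices.

We obtain all the bounds listed above, as well as Schmitt's three-parameter statement for binary CSRF networks (his Theorem 2). Only the better constant for DOG networks needs an additional construction. We do not obtain his intermediate three-parameter statement for DOG networks (his Theorem 11), and we make no use of it.

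Section 2 fixes notation. The complete proof of the main theorem occupies Sections 3.1 and 3.2. DOG networks follow in Section 3.3 and discrete neurons in Section 4. Section 5 contains concluding remarks, and the appendix supplies the additional construction.

# 2 Definitions

We write $[N]=\{1,\dots,N\}$, $\|x\|$ for the Euclidean norm, and $\log$ for the binary logarithm. The expression $\mathbf 1[E]$ is $1$ if $E$ holds and $0$ otherwise.

## 2.1 Neurons and Networks

Each neuron has a center $c\in\mathbb R^n$, and its output on input $x$ depends only on $r=\|x-c\|$.

| Neuron | Further parameters | Output |
|---|---|---|
| Gaussian RBF | width $\sigma>0$ | $e^{-r^2/\sigma^2}$ |
| DOG | $\sigma,\tau>0$ and $\alpha,\beta\in\mathbb R$ | $\alpha e^{-r^2/\sigma^2}-\beta e^{-r^2/\tau^2}$ |
| binary RBF | $b>0$ | $\mathbf 1[r\le b]$ |
| binary CSRF | $b>a>0$ | $\mathbf 1[a\le r\le b]$ |
| ternary CSRF | $b>a>0$ | $\mathbf 1[a\le r\le b]-\mathbf 1[r<a]$ |

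A *network* with $k$ hidden nodes computes $f=w_0+w_1g_1+\dots+w_kg_k$, where $g_1,\dots,g_k$ are neurons of one type. We call $w_1,\dots,w_k$ the *output weights* and $-w_0$ the *threshold*. The number $W$ of parameters is $k(n+2)+1$ for the two RBF types, $k(n+3)+1$ for the two CSRF types, and $k(n+5)+1$ for DOG neurons.

## 2.2 Vapnik-Chervonenkis Dimension

**Definition 1.** *A network* selects *a subset $Y$ of a finite set $S\subseteq\mathbb R^n$ if some choice of its parameters gives $Y=\{x\in S:f(x)\ge0\}$. It* shatters *$S$ if it selects every subset. Its* VC dimension *is the largest size of a set it shatters.*

# 3 Lower Bounds for Networks of Continuous Neurons

## 3.1 A Table on the Moment Curve

Let $N,q,m\ge1$. Let $e_1,\dots,e_{q-1}$ be the unit vectors of $\mathbb R^{q-1}$ and put $e_q=0$. The set $S$ to be shattered consists of the $Nq$ points

$$(t,t^2,\dots,t^{m+1},e_j)\in\mathbb R^{m+q},\qquad t\in[N],\ j\in[q].$$

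We identify $S$ with the table $[N]\times[q]$. For a polynomial $P$ of degree at most $m+1$ and reals $b_1,\dots,b_q$, the function

$$(t,j)\mapsto P(t)+b_j \tag{3}$$

is the restriction to $S$ of an affine function. Its linear coefficients are those of $t,\dots,t^{m+1}$ in $P$, followed by $b_j-b_q$ for $j<q$, and its constant term is $P(0)+b_q$.

**Definition 2.** *A* block *is a set $T\times M$ with $\emptyset\ne T\subseteq[N]$ and $M\subseteq[q]$. Its* height *is $|T|$.*

**Lemma 1.** *For every integer $d\ge1$, every $Y\subseteq S$ is a union of at most $N/d+2^q$ blocks of height at most $d$.*

*Proof.* For each $M\subseteq[q]$, consider the $N_M$ rows $t$ with $\{j:(t,j)\in Y\}=M$. Divide them into $\lceil N_M/d\rceil$ sets $T$ of size at most $d$. The resulting blocks $T\times M$ have union $Y$, and $\sum_M\lceil N_M/d\rceil\le N/d+2^q$. $\square$

## 3.2 Networks of Gaussian RBF Neurons

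**Theorem 2.** *Let $h,q,m\ge1$ be integers. A network with $m+q$ inputs and $k\ge3h+2^q$ Gaussian RBF neurons shatters a set of $hq(m+1)$ points. One fixed width suffices for all neurons and all subsets.*

*Proof.* Take $N=h(m+1)$ and $d=\lfloor(m+1)/2\rfloor\ge(m+1)/3$. By Lemma 1, any given $Y\subseteq S$ is a union of at most $k$ blocks $T_u\times M_u$ of height at most $d$. By (3), there are affine functions $\ell_u$ with

$$\ell_u(t,j)=\prod_{s\in T_u}(t-s)^2+\mathbf 1[j\notin M_u]. \tag{4}$$

The function $\ell_u$ is $0$ on its block and at least $1$ on the rest of $S$. Fix $\sigma$ so large that $e^{-\|x\|^2/\sigma^2}\ge1/2$ on $S$, and put

$$F(x)=\sum_u(4k)^{-\ell_u(x)}\,e^{-\|x\|^2/\sigma^2}.$$

At a point of $Y$, some term is at least $1/2$, so $F\ge1/2$. At any other point of $S$, every term is at most $1/(4k)$, so $F\le1/4$.

Each term is a weighted Gaussian of width $\sigma$, because completing the square gives

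$$e^{v\cdot x+v_0}\,e^{-\|x\|^2/\sigma^2}=w\,e^{-\|x-c\|^2/\sigma^2},\qquad c=\sigma^2v/2,\quad w=e^{v_0+\|c\|^2/\sigma^2}. \tag{5}$$

Give unused nodes output weight $0$. With threshold $1/3$, the network selects $Y$. $\square$

The main theorem now follows by choosing the parameters as Schmitt does.

**Corollary 3.** *Consider a Gaussian RBF network with $n\ge2$ inputs and $k$ hidden nodes. If $k\le2^{n+1}$, its VC dimension is at least (1). If $k\le2^{(n+2)/2}$, it is at least $(W/12)\log(k/8)$.*

*Proof.* Expression (1) vanishes for $k<8$. Otherwise put $h=\lfloor k/4\rfloor$, $q=\lfloor\log(k/4)\rfloor$, and $m=n-q$. These are positive and satisfy $3h+2^q\le k$, so Theorem 2 gives (1).

The second bound is trivial for $k\le8$. For $9\le k\le2^{(n+2)/2}$ we have $h\ge k/6$, $q\ge\log(k/8)$, and $m+1\ge(n+4)/2$. Multiply these inequalities and use $k(n+4)\ge W$. $\square$

**Corollary 4.** *For all $n\ge2$ and $k\ge1$, the VC dimension of a Gaussian RBF network is at least $k(n-1)$. In particular, it is $\Omega(k)$ and $\Omega(W)$ for fixed $n$.*

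*Proof.* Take $m=1$, $q=n-1$, and $N=k$. Every subset of $S$ is a union of $k$ blocks of height $1$, so the function $F$ above selects it. $\square$

This completes the proof of the main theorem. By rescaling $S$, the common width can be given any prescribed value. Schmitt's fixed-width version (his Corollary 14) uses two different widths.

## 3.3 Networks of DOG Neurons

A DOG neuron with $\alpha=1$ and $\beta=0$ is a Gaussian neuron. Hence DOG networks inherit (1), the resulting bound $\Omega(W\log k)$, and Corollary 4. For the better constant we use Theorem 10 of the appendix, which gives the lower bound $(n-3)(k/2)(\lfloor\log k\rfloor+1)$.

**Corollary 5.** *Consider a DOG network with $n\ge2$ inputs and $k$ hidden nodes. If $k\le2^n$, its VC dimension is at least (2). If $k\le2^{n/2}$, it is at least $(W/5)\log(k/4)$.*

*Proof.* We may assume $k\ge4$. Put $q=\lfloor\log(k/2)\rfloor$. If $n\le4$, then $q(n-q+1)\le2(n-1)$, and (2) follows from Corollary 4. If $n\ge5$, it follows from Theorem 10, since

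$$(n-3)(q+2)-q(n-q+1)=2(n-5)+(q-2)^2\ge0.$$

For the second bound we may assume $5\le k\le2^{n/2}$. Then $n\ge5$, $W\le k(n+6)$, and $\log(k/4)\le(1-4/n)\log k$. Therefore

$$\frac W5\log\frac k4\le\frac{n+6}{5n}\,(n-4)\,k\log k\le\frac{n-3}2\,k\log k,$$

and Theorem 10 applies again. $\square$

We can now describe the difficulty in the original derivation. In the proof of Theorem 11 of Schmitt (2002), on which his Theorem 13 rests, a sphere with center $c$ and radius $r$ is represented by the DOG neuron

$$1-(E-1)^2,\qquad E=\exp\left(-\frac{\|x-c\|^2-r^2}{\sigma^2}\right).$$

The argument asserts that $E\to0$ as $\sigma\to0$ at all sample points off the sphere. Inside the sphere, however, $E\to\infty$ and the output tends to $-\infty$. Such points are the second alternative in his formula (11), and they do occur, for instance when $m=1$ and a row lies between the two rows of a group. The square in (4) removes this problem, because $\ell_u$ is negative at no sample point.

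# 4 Lower Bounds for Networks of Discrete Neurons

For discrete neurons we again use the table of Section 3.1 and complete a square.

**Lemma 6.** *Let $\ell$ be a nonconstant affine function taking integer values on $S$. Then some binary CSRF neuron computes $\mathbf 1[\ell=0]$ on $S$. If $\ell\ge0$ on $S$, the same holds for ternary CSRF and binary RBF neurons.*

*Proof.* Write $\ell(x)=v\cdot x+v_0$ with $v\ne0$. For $\varepsilon>0$,

$$\ell(x)+\varepsilon\|x\|^2=\varepsilon\|x-c\|^2-\rho,\qquad c=-\frac v{2\varepsilon},\quad\rho=\frac{\|v\|^2}{4\varepsilon}-v_0.$$

Choose $\varepsilon$ so small that $\rho>0$ and $\varepsilon\|x\|^2\le1/2$ on $S$. At a point of $S$, the left-hand side lies in $[0,1/2]$ exactly when $\ell=0$. Thus the radii $a=\sqrt{\rho/\varepsilon}$ and $b=\sqrt{(\rho+1/2)/\varepsilon}$ work. If $\ell\ge0$ on $S$, no point of $S$ has $\|x-c\|<a$, so the three neuron types agree on $S$. $\square$

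**Theorem 7.** *Let $h,q,m\ge1$ be integers. A network with $m+q$ inputs shatters a set of $hq(m+1)$ points if its hidden layer consists of*

*(a) at least $h+2^q$ binary CSRF neurons, or*

*(b) at least $3h+2^q$ ternary CSRF neurons or as many binary RBF neurons.*

*All output weights can be fixed to $1$ and the threshold to $1/2$.*

*Proof.* Take $N=h(m+1)$ and $Y\subseteq S$. For (a), apply Lemma 1 with $d=m+1$ and assign to each block $T\times M$ the affine function

$$\ell(t,j)=2\prod_{s\in T}(t-s)+\mathbf 1[j\notin M].$$

Its value is odd when $j\notin M$, so its zero set in $S$ is exactly $T\times M$. For (b), take the blocks and the nonnegative functions (4) from Theorem 2.

In both cases Lemma 6 provides one neuron for the indicator function of each block. Place unused neurons far from $S$, so that they output $0$ there. The sum of all outputs is at least $1$ on $Y$ and is $0$ on $S\setminus Y$. $\square$

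Part (a) is Theorem 2 of Schmitt (2002).

**Corollary 8.** *Let $n\ge2$. Binary RBF and ternary CSRF networks satisfy the bounds of Corollary 3. Binary CSRF networks have VC dimension at least (2) if $k\le2^n$, and at least $(W/5)\log(k/4)$ if $k\le2^{n/2}$. For fixed $n$, all three types have VC dimension $\Omega(k)$ and $\Omega(W)$. These bounds hold with fixed output weights.*

*Proof.* The first claim follows from part (b) by the calculation in Corollary 3.

Expression (2) vanishes for $k<4$. Otherwise it follows from part (a) with $h=\lfloor k/2\rfloor$, $q=\lfloor\log(k/2)\rfloor$, and $m=n-q$. The bound in terms of $W$ is trivial for $k\le4$. For $5\le k\le2^{n/2}$, multiply $h\ge2k/5$, $q\ge\log(k/4)$, and $m+1\ge(n+4)/2$, and use $k(n+4)\ge W$.

For fixed $n$ and $k\ge5$, take $q=1$, $m=n-1$, and $h=\lfloor(k-2)/3\rfloor$. $\square$

# 5 Conclusions

The superlinear VC dimension of RBF networks rests on two facts. A table with $q$ columns has at most $2^q$ different rows of labels, and on the moment curve any small group of equally labeled rows can be handled by one supporting hyperplane. Squaring the polynomial roughly halves the size of the groups, but one Gaussian now suffices where the original construction used two. Since the halfspaces $\{\ell_u\le1/2\}$ cut out the same blocks, the argument also gives a short proof of the $\Omega(nk\log k)$ bound of Csikós et al. (2019) in the range $k\le2^{n/2}$.

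We leave open whether $h+2^q$ DOG neurons shatter $hq(m+1)$ points of $\mathbb R^{m+q}$ for all $h,q,m$, as Schmitt's Theorem 11 asserts. Theorem 2 shows that $3h+2^q$ neurons do, and the VC dimension bounds he derives from that assertion are all proved here.

# Appendix: A Lower Bound Without Restriction on the Network Size

This appendix is used only in Corollary 5. The interleaving of permutations and the exponential coordinates are adapted from Pach and Tardos (2013), Kupavskii et al. (2016), and Csikós et al. (2019); see also Kalmanovich and Kontorovich (2026). These authors test whether a rectangle is empty. A linear output node can count points, which lets us spend only one input coordinate on each permutation.

Let $U$ be an interval of $k$ integers. A *test* on $U$ is a triple $(J,p,\theta)$ consisting of a nonempty subinterval $J\subseteq U$ and positive integers $p,\theta$. A map $\pi:U\to\mathbb Z$ *passes* the test if $\pi(u)\le p$ for at least $\theta$ elements $u\in J$.

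**Lemma 9.** *There is a list of at least $(k/2)(\lfloor\log k\rfloor+1)$ tests on $U$ such that every pattern of outcomes is produced by some map $\pi:U\to\mathbb Z$.*

*Proof.* To *double* a map is to replace each of its values $i$ by $2i-1$ or $2i$, chosen separately for each argument. The doubled map passes $(J,2p,\theta)$ exactly when the original passes $(J,p,\theta)$.

We first construct $a(k)$ tests whose patterns are all produced by bijections $U\to[k]$, where

$$a(1)=0,\qquad a(k)=a(\lfloor k/2\rfloor)+a(\lceil k/2\rceil)+\lfloor k/2\rfloor.$$

Split $U$ into intervals $A$ and $A'$ of sizes $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$. By induction, choose bijections $A\to[|A|]$ and $A'\to[|A'|]$ with prescribed outcomes on their tests. Double them so that, for each $p\le|A|$, the two elements of value $p$ receive $2p-1$ and $2p$ in either order. If $k$ is odd, the remaining element receives $k$.

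The result is a bijection $U\to[k]$. The old tests, with $p$ doubled, keep their outcomes. The new test $(A,2p-1,p)$ is passed exactly when the element of $A$ received $2p-1$, so these $|A|$ outcomes can be prescribed as well.

Induction on $r$, using $\lfloor k/2\rfloor\ge(k-1)/2$, gives $a(k)\ge(kr-2^r+1)/2$ whenever $2^r\le k$. Finally, double the bijection once more, with free choices. This adds the $k$ tests $(U,2p-1,p)$ for $p\in[k]$. For $r=\lfloor\log k\rfloor$, the total is $a(k)+k\ge k(r+1)/2$. $\square$

**Theorem 10.** *For all $n\ge4$ and $k\ge1$, a network with $n$ inputs and $k$ Gaussian RBF neurons has VC dimension at least $(n-3)(k/2)(\lfloor\log k\rfloor+1)$.*

*Proof.* Take the tests of Lemma 9 on $U=[k]$, and let $B>1$. For each $i\in[n-3]$ and each test $(J,p,\theta)$ with $J=\{y,\dots,z\}$, form the point

$$x=\left(B^{-p-1/2}e_i,\ B^{-z-1/2},\ B^{y-1/2},\ \ln(\theta-\tfrac12)\right)\in\mathbb R^n,$$

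where $e_i$ now denotes the $i$th unit vector of $\mathbb R^{n-3}$. Given a labeling of these pairs of an index and a test, choose for each $i$ a map $\pi_i$ that passes exactly the tests labeled positive for $i$. For $u\in[k]$ put

$$v_u=\left(B^{\pi_1(u)},\dots,B^{\pi_{n-3}(u)},\ B^u,\ B^{-u},\ 1\right).$$

Then

$$v_u\cdot x=B^{\pi_i(u)-p-1/2}+B^{u-z-1/2}+B^{y-u-1/2}+\ln(\theta-\tfrac12).$$

As $B\to\infty$, the sum of the first three terms tends to $0$ if $u\in J$ and $\pi_i(u)\le p$, and to infinity otherwise. Hence

$$\sum_{u=1}^ke^{-v_u\cdot x}\longrightarrow\frac{|\{u\in J:\pi_i(u)\le p\}|}{\theta-1/2}.$$

The limit is greater than $1$ for positive labels and less than $1$ for negative ones. There are finitely many points and labelings, so a single $B$ makes all these strict inequalities hold. In particular, the points are distinct.

For sufficiently large $\sigma$, the inequalities survive multiplication of the sum by $e^{-\|x\|^2/\sigma^2}$. By (5), the product is a weighted sum of $k$ Gaussians, and threshold $1$ realizes the labeling. $\square$
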